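# Generic lower semicontinuity of the feasible set mapping relative to its domain: the exact number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $p$-parameter families of linear inequality systems in $n$ variables, indexed by a compact manifold with corners $T$. We find the least $p$ for which lower semicontinuity of the feasible set, relative to the consistent members of the family, ceases to be generic. When all of the data vary and are at least of class $\mathcal C^2$, this number is $2+\operatorname{dist}(n,W)$ for an explicit set of integers $W$. For a closed $d$-manifold with $d\ge1$, $W$ is the set of positive multiples of $d+1$. For $\mathcal C^1$ data only the vertices of $T$ count, and for continuous data only its isolated points. Families of class $\mathcal C^2$ in which one side is fixed and satisfies a regularity condition are also treated.

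**Mathematics Subject Classification:** *Primary*: 49K40, 90C34; *Secondary*: 90C31, 54E52.

**Key words:** Feasible set mapping, semi-infinite systems, genericity, Slater condition

## 1 Introduction

The objects of this paper are the continuous linear systems
$$\sigma=\{a(t)'x\le b(t),\ t\in T\}$$
in $\mathbb R^n$, with $T$ compact. We identify $\sigma$ with the map $(a,b):T\to\mathbb R^{n+1}$ and put $g(t,x)=a(t)'x-b(t)$. The solution set is denoted by $\mathcal F(\sigma)$, and $\mathcal F^R$ is the restriction of $\mathcal F$ to the consistent systems. A *Slater point* is a point $x$ with $g(\cdot,x)<0$ on $T$.

For the uniform norm on the data, $\mathcal F$ is lower semicontinuous (lsc) at a consistent system exactly when a Slater point exists [7, Theorems 6.1 and 6.9]. Daniilidis, Goberna, López and Lucchetti found the relative counterpart.

**Theorem 1.1** (Slater or singleton [4, Corollary 2.4]). *The mapping $\mathcal F^R$ is lsc at a consistent continuous system $\sigma$ if and only if $\sigma$ has a Slater point or $\mathcal F(\sigma)$ is a singleton.*

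We ask how much is gained by restricting $\mathcal F$ to its domain. One parameter suffices to make $\mathcal F$ fail to be lsc in a way that no small perturbation repairs: every family close to $\{x\le z,\ -x\le z\}$, $z\in[-1,1]$, has a consistent member without Slater points. *How many parameters are needed to do the same to $\mathcal F^R$?*

**Index sets.** Throughout, $T$ is a nonempty compact $\mathcal C^\infty$ manifold with corners, whose components may have different dimensions. This covers finite sets, intervals, cubes, balls and spheres. Each $t\in T$ is the origin of local coordinates
$$(\tau,\nu)\in\mathbb R^{d(t)}\times[0,\infty)^{c(t)}.$$
We call $\tau$ *tangential* and $\nu$ *normal*. The points with a given value $d$ of $d(t)$ form a $d$-manifold without boundary, called a *stratum*. The finitely many points with $d(t)=0$ are the *vertices*. The *weight* of a nonempty finite set $E\subset T$ is
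$$w(E)=\sum_{t\in E}\bigl(1+d(t)\bigr).$$
In statements on merely continuous data ($r=0$ below), $T$ may be any nonempty compact metric space, with $d(t)=c(t)=0$ at its isolated points.

**Families of systems.** Let $p\ge1$, $P=[-1,1]^p$ and $0\le r\le\infty$. A *family* is an element $\sigma$ of the Baire space
$$\Sigma^r=\mathcal C^r(P\times T,\mathbb R^{n+1}).$$
Its *members* are the systems $\sigma_z=\sigma(z,\cdot)$, with constraint functions $g_z$. A property is *generic* if it holds on a residual set. A family is *stable* if $z\mapsto\mathcal F(\sigma_z)$ is lsc on $\{z\in P:\mathcal F(\sigma_z)\ne\emptyset\}$.

For $1\le e\le n$, a consistent system is *$e$-degenerate* if it has no Slater point and its feasible set has dimension at least $e$. By Theorem 1.1, a family without $1$-degenerate members is stable. The converse fails, as constant families show.

**The threshold.** The set of *rigid* indices is
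$$R_r=\begin{cases}\text{the isolated points of }T,& r=0,\\ \text{the vertices of }T,& r=1,\\ T,& r\ge2,\end{cases}$$
and $W_r$ is the set of weights of its nonempty finite subsets. Our main result, Theorem 2.5, shows that stability is generic in $\Sigma^r$ if and only if
$$p<2+\operatorname{dist}(n,W_r),\tag{1}$$
where the distance to the empty set is $\infty$. When (1) fails, there is a nonempty open set of unstable families.

For example, generic $\mathcal C^2$ families with two parameters, indexed by a circle, are stable if and only if $n$ is odd. Generic $\mathcal C^1$ families indexed by a circle are stable for all $n$ and $p$.

The theorem also gives the threshold for the appearance of $e$-degenerate members. For a set $W$ of positive integers let
$$\kappa_e(W)=1+\inf_{s\in W}\varphi_e(s),\qquad \varphi_e(s)=\begin{cases}n-s+1,& s\le n-e+1,\\ e\,(s-n+e),& s\ge n-e+1.\end{cases}$$
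Then $\kappa_1(W)=2+\operatorname{dist}(n,W)$, and
$$\varphi_e(s)=\min\bigl\{(n-\rho)(s-\rho):\ 0\le\rho\le\min\{n-e,s-1\}\bigr\},\tag{2}$$
the minimum being attained at the largest admissible integer $\rho$.

**Jets and regular maps.** Let $\mathbf t=(t_1,\dots,t_k)$ be a tuple of distinct indices, of weight $s$, and let $f\in\mathcal C^1(T,\mathbb R^j)$. We denote by $Jf(\mathbf t)$ the $s\times j$ matrix whose first $k$ rows are the $f(t_i)'$ and whose other rows are the first-order tangential derivatives of $f$ at the $t_i$. Its rank and kernel do not depend on the coordinates. If every $d(t_i)$ is zero, continuity of $f$ suffices to define it.

Let $\Delta_k$ be the set of $\lambda\in\mathbb R^k$ with positive entries of sum one, and put $\bar\lambda=(\lambda,0_{s-k})$. The pair $(\mathbf t,\lambda)$ *balances* $f$ if $\sum_i\lambda_if(t_i)=0$, that is, if $\bar\lambda'Jf(\mathbf t)=0$. We call $f$ *regular* if $Jf(\mathbf t)$ has rank $j$ whenever $(\mathbf t,\lambda)$ balances $f$. For $j=1$ this means that $f$ has a nonzero tangential derivative at each of its zeros.

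When each $t_i$ ranges over its stratum and $\lambda$ over $\Delta_k$, the pairs $(\mathbf t,\lambda)$ form a manifold of dimension $s-1$. At a balancing pair, the range of the derivative of
$$(\mathbf t,\lambda)\longmapsto\sum_i\lambda_if(t_i)\tag{3}$$
is the row space of $Jf(\mathbf t)$. Thus $f$ is regular if and only if $0$ is a regular value of the countably many maps (3). By Sard's theorem, almost every translate of a $\mathcal C^\infty$ map by a constant vector is regular.

**Earlier work.** The results of [4], and their extension to optimal sets in [5], describe stability at a given system. Lipschitz upper semicontinuity under full perturbations is studied in [2]. Generic uniqueness for single linear semi-infinite programs is proved in [8]. The closest results on families known to us are those of Jongen, Rückmann and Weber [10] on the feasible set and of Jongen and Stein [11] on critical points. They allow nonlinear constraints, but concern one parameter. We know of no earlier determination of the threshold (1).

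Two ingredients of our proofs are classical. The extra equations that differentiability imposes at active indices are a standard source of uniqueness in Chebyshev approximation; see Collatz [3], Rivlin and Shapiro [13] and Kroó [12]. The dimension count is a parametric transversality argument [9], similar in spirit to the count for semidefinite programs in [1].

**Structure and scope.** Section 2 proves (1). Section 3 records, for comparison, that all $\mathcal C^1$ families with a fixed regular left-hand side are stable. Section 4 finds the threshold for a fixed regular right-hand side when $r\ge2$.

## 2 Varying all of the data

We begin with the linear algebra behind a degenerate system.

**Lemma 2.1** (Systems without Slater points). *A consistent continuous system $\sigma$ has no Slater point if and only if it is balanced by some pair $(\mathbf t,\lambda)$, which can be taken with $k\le n+2$. In that case each $t_i$ is active at every feasible point. If moreover $\sigma\in\mathcal C^1$, then*
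$$\operatorname{rank}J\sigma(\mathbf t)\le\min\{n-\dim\mathcal F(\sigma),\ s-1\}.$$

*Proof.* Suppose that $0$ lies outside the compact set $\operatorname{conv}\sigma(T)$. Separation gives $(v,\mu)$ with $a(t)'v-b(t)\mu<0$ on $T$. Adding a large multiple of $(x,1)$, with $x$ feasible, we may assume $\mu>0$. Then $v/\mu$ is a Slater point. So, in the absence of Slater points, Carathéodory's theorem provides a balancing pair with $k\le n+2$.

Conversely, a balancing pair gives $\sum_i\lambda_ig(t_i,x)=0$ for all $x$, which excludes Slater points. If $x$ is feasible, each $t_i$ is therefore active and maximizes $g(\cdot,x)$. In the $\mathcal C^1$ case it follows that $(x,-1)\in\ker J\sigma(\mathbf t)$. These vectors span a space of dimension $\dim\mathcal F(\sigma)+1$. Finally, $\bar\lambda$ lies in the left kernel. $\square$

The next lemma covers two situations, distinguished by the number $j$ of fixed columns. The second will be used in Section 4.

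- $j=0$: the family is arbitrary, and $W=W_2$.
- $j=1$: the right-hand side $b$ is regular and independent of $z$, and $W$ is
$$W_b=\{w(E):\ E\subset T\text{ finite},\ 0\in\operatorname{conv}b(E)\}.$$

**Lemma 2.2** (Dimension count). *Let $\sigma\in\Sigma^2$ and $1\le e\le n$. There is a finite-dimensional space $\Pi\subset\mathcal C^\infty(T,\mathbb R^{n+1})$, whose elements have zero last component if $j=1$, such that for almost every $\pi\in\Pi$ the set*
$$\{z\in P:\ \sigma_z+\pi\text{ is }e\text{-degenerate}\}$$
*is empty if $p<\kappa_e(W)$, and has Hausdorff dimension at most $p-\kappa_e(W)$ otherwise.*

*Proof.* Embed $T$ smoothly in a Euclidean space. Let $\Pi$ consist of the maps whose first $n+1-j$ components are restrictions of polynomials of degree at most $2n+3$, and whose last $j$ components vanish. By Hermite interpolation, the jets of the first $n+1-j$ components can be prescribed freely at any $n+2$ or fewer indices.

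If $\sigma_z+\pi$ is $e$-degenerate, Lemma 2.1 gives a balancing pair $(\mathbf t,\lambda)$ with $k\le n+2$ and weight $s\in W$. The rank $\rho$ of $J(\sigma_z+\pi)(\mathbf t)$ satisfies
$$j\le\rho\le\min\{n-e,s-1\}.$$
Fix $k$, $\rho$, coordinate patches in the strata of the $t_i$, and the relatively open face of $P$ containing $z$. Countably many such choices cover all cases.

Let $Z$ be the manifold of all pairs $(\mathbf t,\lambda)$ if $j=0$, and of those balancing $b$ if $j=1$. It has dimension $s-1-j$. Locally on $Z$, choose a basis of $\mathbb R^s$ that depends in a $\mathcal C^1$ way on $(\mathbf t,\lambda)$ and whose first $s-1$ vectors span $\bar\lambda^\perp$. If $j=1$, take the nonzero vector $Jb(\mathbf t)$ as its first element. Let $V$ be the matrix of the first $n+1-j$ columns of $J(\sigma_z+\pi)(\mathbf t)$, written in this basis.

The balancing and rank conditions say that the last row of $V$ vanishes and that its rows $j+1,\dots,s-1$ form a block of rank $\rho-j$. They define a submanifold of codimension
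$$(n+1-j)+(s-1-\rho)(n+1-\rho).$$
The matrix $V$ is a $\mathcal C^1$ function of $(z,\mathbf t,\lambda,\pi)$, and it is submersive in $\pi$. Hence the solutions form a $\mathcal C^1$ manifold $M$ with
$$\begin{aligned}\dim M-\dim\Pi&\le p+(s-1-j)-(n+1-j)-(s-1-\rho)(n+1-\rho)\\&=p-1-(n-\rho)(s-\rho)\\&\le p-\kappa_e(W),\end{aligned}$$
by (2). If the last number is negative, $M$ projects onto a null subset of $\Pi$. Otherwise, by Eilenberg's inequality [6, 2.10.25], almost every fiber of $M\to\Pi$ has Hausdorff dimension at most $p-\kappa_e(W)$. The same bound holds for its projection to $P$. $\square$

To show that the count is sharp, it is not enough to produce a degenerate member that survives perturbation. The perturbed family must also contain nearby consistent members whose feasible sets miss part of its feasible set.

**Lemma 2.3** (Persistent instability). *Let $\mathbf t^0$ be a tuple of $k$ distinct indices in $R_r$, of weight $s$. Let $\rho$ be an integer such that*
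$$k-1\le\rho\le\min\{n-1,s-1\}\qquad\text{and}\qquad p\ge q:=1+(n-\rho)(s-\rho).$$
*Then $\Sigma^r$ contains a nonempty open set of families, each of which fails to be lsc, relative to its domain, at an $(n-\rho)$-degenerate member.*

*Proof.* Put $e=n-\rho$. Split $\mathbb R^n=\mathbb R^\rho\times\mathbb R^e$, and accordingly $a=(A,\alpha)$. If $r=0$, the word "smooth" below means continuous.

*Step 1: a model system.* Choose a smooth function $\beta\ge0$ that vanishes exactly at the $t_i^0$ and equals $|\tau|^2+\sum_l\nu_l$ near each of them. We need $\lambda^0\in\Delta_k$ and $A^0\in\mathcal C^r(T,\mathbb R^\rho)$ such that
$$\sum_i\lambda_i^0A^0(t_i^0)=0,\qquad\text{the }A^0(t_i^0)\text{ are affinely independent},\qquad\operatorname{rank}JA^0(\mathbf t^0)=\rho.\tag{4}$$
Take any $\lambda^0$. As the first $k-1$ columns of $JA^0(\mathbf t^0)$ prescribe a basis of $(\lambda^0)^\perp\times\{0_{s-k}\}$. As the other $\rho-k+1\le s-k$ columns prescribe distinct unit vectors of $\{0_k\}\times\mathbb R^{s-k}$. The only linear relations among the $A^0(t_i^0)$ are then the multiples of $\lambda^0$, so (4) holds.

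Fix any $u^0\in\mathbb R^\rho$, and let $\sigma^0$ be the system with
$$A=A^0,\qquad\alpha=0,\qquad b=(A^0)'u^0+\beta.$$

*Step 2: a system of equations.* Consider the unknown $\xi=(\mathbf t,\lambda,u,U)$. Here $t_i$ moves near $t_i^0$ in its stratum, $\lambda\in\Delta_k$, $u\in\mathbb R^\rho$ and $U\in\mathbb R^{\rho\times e}$. For a system $\sigma=(A,\alpha,b)$ define
$$\Phi_\sigma(\xi)=\Bigl(\sum_i\lambda_iA(t_i),\ \ JA(\mathbf t)u-Jb(\mathbf t),\ \ JA(\mathbf t)U+J\alpha(\mathbf t)\Bigr)\in\mathbb R^\rho\times\mathbb R^s\times\mathbb R^{s\times e}.$$
This expression is linear in $\sigma$. It is $\mathcal C^1$ in $\xi$, because either $r\ge2$ or the $t_i$ cannot move. The dimension of the target exceeds that of the source by
$$\rho+s(e+1)-\bigl(s-1+\rho(e+1)\bigr)=q.$$

The map $\Phi_{\sigma^0}$ vanishes at $\xi^0=(\mathbf t^0,\lambda^0,u^0,0)$. We claim that its derivative there is injective. Let $A_i=A^0(t_i^0)$, and let $D_i$ be the $\rho\times d(t_i^0)$ matrix of tangential derivatives of $A^0$ at $t_i^0$. A vector $(\dot{\mathbf t},\dot\lambda,\dot u,\dot U)$ of the kernel satisfies $\sum_i\dot\lambda_i=0$ and
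$$\sum_i\dot\lambda_iA_i+\sum_i\lambda_i^0D_i\dot t_i=0,\qquad A_i'\dot u=0,\qquad D_i'\dot u=2\dot t_i,\qquad JA^0(\mathbf t^0)\dot U=0.$$
The scalar product of the first equation with $\dot u$ gives $\sum_i\lambda_i^0|\dot t_i|^2=0$. Thus $\dot{\mathbf t}=0$ and $JA^0(\mathbf t^0)\dot u=0$. By (4), $\dot u$, $\dot U$ and $\dot\lambda$ all vanish.

*Step 3: the family.* Jets at distinct indices can be prescribed freely, so $\sigma\mapsto\Phi_\sigma(\xi^0)$ maps the smooth systems onto the target. Choose smooth systems $\sigma^1,\dots,\sigma^q$ whose images span a complement of the range of $D\Phi_{\sigma^0}(\xi^0)$, and set
$$\bar\sigma_z=\sigma^0+z_1\sigma^1+\dots+z_q\sigma^q.$$
Instability on the slice $z_{q+1}=\dots=z_p=0$ implies instability on $P$, so we may assume $p=q$. The map $\Psi(z,\xi)=\Phi_{\bar\sigma_z}(\xi)$ then has an invertible derivative at $(0,\xi^0)$.

*Step 4: persistence.* Fix disjoint coordinate boxes
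$$B_i=[-\delta,\delta]^{d(t_i^0)}\times[0,\delta]^{c(t_i^0)}$$
around the $t_i^0$ on which $\beta$ has its normal form. Take $\beta_0>0$ with $\beta\ge2\beta_0$ off the boxes. There is $\eta>0$ such that every function $h$ within $\eta$ of $-\beta$ in $\mathcal C^{\min\{r,2\}}(T)$ has the following properties:

- $h<-\beta_0$ off the boxes;
- $h$ decreases in each normal coordinate on $B_i$;
- $h$ is concave on $B_i\cap\{\nu=0\}$.

Rigidity is used here: normal coordinates occur only if $r\ge1$, and tangential ones only if $r\ge2$.

For $y\in\mathbb R^e$ put $x(y)=(u+Uy,y)$. Choose a closed ball $Q$ around $(0,\xi^0)$ on which $\Psi$ is a diffeomorphism and each $t_i$ stays in $B_i$. Take $Q$, and a neighborhood $\mathcal U$ of $\bar\sigma$ in $\Sigma^r$, so small that
$$g_z(\cdot,x(y))\text{ is within }\eta\text{ of }-\beta\qquad\text{whenever }\sigma\in\mathcal U,\ (z,\xi)\in Q,\ |y|\le1.\tag{5}$$

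Let $\Psi(Q)$ contain the closed ball of radius $2\mu$ centered at $0$. Shrinking $\mathcal U$, we may assume that for $\sigma\in\mathcal U$ the continuous map $\Psi_\sigma(z,\xi)=\Phi_{\sigma_z}(\xi)$ is within $\mu$ of $\Psi$ on $Q$. Then $\Psi_\sigma(Q)$ contains every $v$ with $|v|\le\mu$. This follows from Brouwer's theorem, applied on that ball to $\omega\mapsto v+\omega-\Psi_\sigma(\Psi^{-1}(\omega))$.

Fix $\sigma\in\mathcal U$. Let $H\in\mathbb R^{s\times e}$ have its first $k$ rows equal to $(1,0,\dots,0)$ and its other rows zero. For small $\varepsilon\in[0,\beta_0)$, the equation
$$\Psi_\sigma(z,\xi)=(0,0,\varepsilon H)\tag{6}$$
has a solution in $Q$. For any such solution and any $y$, the function $g_z(\cdot,x(y))$ takes the value $\varepsilon y_1$ at each $t_i$, and its tangential derivatives vanish there. By (5), its maximum over $T$ is $\varepsilon y_1$ when $|y|\le1$.

On the other hand, the first component of (6) shows that $\sum_i\lambda_ig_z(t_i,x)$ does not depend on the first $\rho$ coordinates of $x$. Hence it equals $\varepsilon y_1$ at every point $x=(\tilde u,y)$. Consequently,
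$$\{x(y):\ |y|\le1,\ \varepsilon y_1\le0\}\ \subset\ \mathcal F(\sigma_z)\ \subset\ \{(\tilde u,y):\ \varepsilon y_1\le0\},\tag{7}$$
and for $\varepsilon=0$ there is no Slater point.

Take solutions $(z^l,\xi^l)$ of (6) for $\varepsilon=1/l$, with $l$ large. A subsequence converges to a solution $(z^*,\xi^*)$ for $\varepsilon=0$. By (7), $\sigma_{z^*}$ is $e$-degenerate and has a feasible point with $y_1=1$. Each $\sigma_{z^l}$ is consistent, but all its feasible points have $y_1\le0$. So lower semicontinuity relative to the domain fails at $z^*$. $\square$

Below class $\mathcal C^2$, a fast oscillation in $t$ prevents the non-rigid indices from taking part in a degeneracy, whatever the number of parameters.

**Lemma 2.4** (Non-rigid indices). *Let $r\in\{0,1\}$. For a generic family in $\Sigma^r$, no index of $T\setminus R_r$ is active at two distinct feasible points of the same member.*

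*Proof.* If $r=0$, let $K$ be the compact set $T\setminus R_0$. If $r=1$, cover $T\setminus R_1$ by countably many compact sets $K$, each contained in a coordinate patch with at least one tangential coordinate.

For $N\in\mathbb N$, let $\mathcal B(K,N)$ be the set of families with the following property: some member has two feasible points, of norm at most $N$ and at distance at least $1/N$, at which a common index of $K$ is active. This set is closed. It suffices to show that its complement is dense.

Let $v_1,\dots,v_L$ be a $\frac1{4N}$-net in the ball $\{|x|\le N\}$. Given a family $\sigma$, a map $\gamma:T\to\mathbb R^n$ and $\varepsilon>0$, add $\varepsilon(2\gamma,|\gamma|^2)$ to every member. The constraint functions become
$$\tilde g_z(t,x)=g_z(t,x)+\varepsilon\bigl(|x|^2-|x-\gamma(t)|^2\bigr).$$
We shall arrange that, whenever $|x|\le N$ and $t\in K$ maximizes $\tilde g_z(\cdot,x)$, there is $t^*\in T$ with
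$$|x-\gamma(t^*)|\le\frac1{4N},\qquad|g_z(t,x)-g_z(t^*,x)|\le\frac{\varepsilon}{16N^2}.\tag{8}$$
Then $\tilde g_z(t,x)\ge\tilde g_z(t^*,x)$ gives $|x-\gamma(t)|^2\le1/(8N^2)$. Two points $x$ with the same maximizer $t$ are therefore less than $1/N$ apart. An index that is active at a feasible point is a maximizer, so the perturbed family lies outside $\mathcal B(K,N)$.

Suppose $r=0$, and fix $\varepsilon$. Cover $K$ by finitely many open sets $O_i$, each meeting $K$, on which $g_z(\cdot,x)$ oscillates by at most $\varepsilon/(16N^2)$ for all $z\in P$ and $|x|\le N$. Each $O_i$ is infinite. So we can choose pairwise distinct points $t_{il}\in O_i$ and a continuous $\gamma$ with $|\gamma|\le N$ and $\gamma(t_{il})=v_l$. Then (8) holds, and the perturbation has uniform norm $O(\varepsilon)$.

Suppose $r=1$. By density we may assume that $\sigma$ is smooth. Let $\Gamma:\mathbb R\to\mathbb R^n$ be a smooth $1$-periodic curve through $v_1,\dots,v_L$. Let $\chi$ be a smooth cutoff, supported in the patch and equal to $1$ near $K$. For small $\delta>0$ set
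$$\gamma(t)=\chi(t)\,\Gamma(\tau_1(t)/\delta),\qquad\varepsilon=\delta^{3/2}.$$
The perturbation has $\mathcal C^1$ norm $O(\delta^{1/2})$.

Let $t\in K$ maximize $\tilde g_z(\cdot,x)$, with $|x|\le N$. Let $h(\theta)$ be the value of $g_z(\cdot,x)$ at the index obtained by adding $\theta$ to the coordinate $\tau_1$ of $t$. Shifts by $\pm\delta$ do not change $\gamma$, so $h(\pm\delta)\le h(0)$. The second derivative of $h$ is bounded by a constant $C$ independent of $z,t,x,\delta$. Taylor's formula now bounds the first derivative at $0$ by $C\delta/2$, and gives
$$|h(\theta)-h(0)|\le C\delta^2\qquad(0\le\theta\le\delta).$$
Along this segment $\gamma$ passes through every $v_l$. Since $\delta^2=o(\varepsilon)$, (8) holds for small $\delta$. $\square$

We can now prove the main result.

**Theorem 2.5** (The exact number of parameters). *Let $0\le r\le\infty$ and $1\le e\le n$.*

(i) *If $p<\kappa_e(W_r)$, a generic family in $\Sigma^r$ has no $e$-degenerate member.*

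(ii) *If $p\ge\kappa_e(W_r)$, there is a nonempty open subset of $\Sigma^r$ in which every family fails to be lsc, relative to its domain, at an $e$-degenerate member.*

*In particular, the stable families are residual in $\Sigma^r$ if $p<2+\operatorname{dist}(n,W_r)$, and are not dense otherwise.*

*Proof.* (i) For $N\in\mathbb N$, consider the families with a member $\sigma_z$ such that $0\in\operatorname{conv}\sigma_z(T)$ and $\mathcal F(\sigma_z)\cap\{|x|\le N\}$ contains an $e$-simplex of volume at least $1/N$. By compactness, they form a set that is closed under uniform convergence. By Lemma 2.1, the families without $e$-degenerate members are those lying in none of these sets, so they form a $G_\delta$ set. For $r\ge2$ this set is dense, by Lemma 2.2 with $j=0$ and $\pi$ small.

Let $r\le1$, and let $E\subset R_r$ be finite and nonempty. Regarded as an index set in its own right, $E$ has the weights $\{1,\dots,|E|\}\subset W_r$. By Lemma 2.2 and the density of smooth maps, a generic element of $\mathcal C^r(P\times E,\mathbb R^{n+1})$ has no $e$-degenerate member. Restriction from $P\times T$ to $P\times E$ is a continuous linear surjection, hence an open map. There are only countably many such sets $E$. So, for a generic family in $\Sigma^r$, no finite subsystem of a member with indices in $R_r$ is $e$-degenerate.

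Take a family that also has the property of Lemma 2.4, and suppose that it has an $e$-degenerate member. The indices given by Lemma 2.1 are active at two distinct feasible points, so they lie in $R_r$. The subsystem they index is balanced, and its feasible set has dimension at least $e$. It is therefore $e$-degenerate, a contradiction.

(ii) Choose $E\subset R_r$ whose weight $s$ minimizes $\varphi_e$ on $W_r$. Put $k=|E|$ and $\rho=\min\{n-e,s-1\}$. By (2),
$$\kappa_e(W_r)=1+(n-\rho)(s-\rho).$$
We check that $k-1\le\rho$. Since $k\le s$, the contrary would mean $k\ge n-e+2$. Deleting an index would then leave a weight $\tilde s$ with $n-e+1\le\tilde s<s$, so that $\varphi_e(\tilde s)<\varphi_e(s)$. This contradicts the choice of $E$. Thus Lemma 2.3 applies, and $n-\rho\ge e$.

The last assertion is the case $e=1$, combined with Theorem 1.1. $\square$

**Corollary 2.6** (Usual index sets). *The least $p$ for which stability is not generic in $\Sigma^r$ is given by the following table, where $\mathbb N=\{1,2,\dots\}$ and $S_d$ is the set of nonempty sums of the numbers $d$ and $d+1$, with repetitions allowed.*

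| $T$ | $r=0$ | $r=1$ | $r\ge2$ |
|---|---|---|---|
| $m$ points | $2+(n-m)^+$ | $2+(n-m)^+$ | $2+(n-m)^+$ |
| $[0,1]^d$, $d\ge1$ | $\infty$ | $2+(n-2^d)^+$ | $2$ |
| closed $d$-manifold, $d\ge1$ | $\infty$ | $\infty$ | $2+\operatorname{dist}(n,(d+1)\mathbb N)$ |
| closed $d$-ball, $d\ge2$ | $\infty$ | $\infty$ | $2+\operatorname{dist}(n,S_d)$ |

*Proof.* It suffices to list the weights. For the cube with $r\ge2$, one vertex and the points of an edge already produce every positive integer. $\square$

For the ball with $r\ge2$, the largest $n$ with a threshold above $2$ is thus the Frobenius number $d^2-d-1$.

**Example 2.7** (The circle). For $n=p=2$ consider
$$\sigma_z=\{x_1\sin t+z_2x_2\le2(1-\cos t)-z_1,\ t\in\mathbb R/2\pi\mathbb Z\}.$$
Its feasible set is given by
$$\sqrt{4+x_1^2}-2+z_1+z_2x_2\le0.$$
For $z=0$ this is the line $x_1=0$. For $z=(0,\varepsilon)$ with $\varepsilon>0$ it is a nonempty subset of $\{x_2\le0\}$.

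This is the family of Lemma 2.3 with $k=1$, $s=2$, $\rho=1$ and $\tau=2\sin(t/2)$. Hence every family sufficiently close to it in $\mathcal C^2$ is unstable. By Theorem 2.5, it is nevertheless a $\mathcal C^1$ limit of stable families. For $n=3$, no two-parameter family on the circle has a $\mathcal C^2$ neighborhood consisting of unstable families.

## 3 Varying the right-hand side

When $T$ is finite and $a$ is fixed, every family is stable [4, Proposition 3.10]. For differentiable data and regular $a$ the same holds, by the uniqueness argument familiar from approximation theory [3, 12, 13].

**Proposition 3.1** (Regular left-hand sides). *Let $a\in\mathcal C^1(T,\mathbb R^n)$ be regular. Then every $\mathcal C^1$ family with left-hand side $a$ is stable, for every $p$.*

*Proof.* Let $(a,b)$ be a consistent member without Slater points. The pair given by Lemma 2.1 balances $a$, so
$$n=\operatorname{rank}Ja(\mathbf t)\le n-\dim\mathcal F(a,b).$$
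The feasible set is a singleton, and Theorem 1.1 applies. $\square$

Regularity cannot be dropped, even for generic families.

**Example 3.2.** Let $n=1$, $T=[-1,1]$ and $a(t)=t^2$. Let $b_z$ be any two-parameter family sufficiently close in $\mathcal C^2$ to $z_1+z_2t+t^2$. By Brouwer's theorem, for each small $\varepsilon>0$ there is $z_\varepsilon$ such that $b_{z_\varepsilon}$ has value $\varepsilon^2$ and derivative $4\varepsilon$ at $t=0$. Then
$$\varepsilon^2+4\varepsilon t+\tfrac12t^2\le b_{z_\varepsilon}(t)\le\varepsilon^2+4\varepsilon t+\tfrac32t^2.$$
So $x=-4$ is feasible, while the index $t=-\varepsilon$ forces $x\le-3/2$. At a cluster point of $z_\varepsilon$ as $\varepsilon\searrow0$, the point $x=0$ is feasible. The family is therefore unstable.

## 4 Varying the left-hand side

In this section $b$ is fixed, and the space of families is $\mathcal C^r(P\times T,\mathbb R^n)$. The threshold now depends on the signs of $b$, through the set $W_b$ defined before Lemma 2.2.

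**Theorem 4.1** (Regular right-hand sides). *Let $2\le r\le\infty$, and let $b\in\mathcal C^r(T)$ be regular. No member of a family with right-hand side $b$ is $n$-degenerate. For $1\le e\le n-1$, assertions* (i) *and* (ii) *of Theorem 2.5 hold in $\mathcal C^r(P\times T,\mathbb R^n)$, with $W_b$ in place of $W_r$.*

*In particular, every family is stable if $n=1$. If $n\ge2$, stability is generic if and only if*
$$p<2+\operatorname{dist}(n,W_b).$$

*Proof.* If $(\mathbf t,\lambda)$ balances a member, then $Jb(\mathbf t)\ne0$. By Lemma 2.1, its feasible set has dimension at most $n-1$. This proves the first claim. Assertion (i) follows from the $G_\delta$ argument in Theorem 2.5 and from Lemma 2.2 with $j=1$.

For (ii), choose a finite set $E$ with $0\in\operatorname{conv}b(E)$ whose weight $s$ minimizes $\varphi_e$ on $W_b$. Put $k=|E|$ and $\rho=\min\{n-e,s-1\}$. A regular $b$ does not vanish at a vertex, so $s\ge2$ and $\rho\ge1$.

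If $k-1>\rho$, then $k\ge n-e+2\ge3$. We could then delete an index while keeping $0\in\operatorname{conv}b(E)$, and this would lower $\varphi_e$ as before. Hence $k-1\le\rho$.

Near each of its zeros, $b$ takes both signs within the stratum. So, if $k\ge2$, we can move the indices without changing $s$ until $b$ takes both signs on $E$. If $k=1$, the only index is a zero of $b$. In either case $E$ can be listed as $\mathbf t^0$, and some pair $(\mathbf t^0,\lambda^0)$ balances $b$.

We now repeat the proof of Lemma 2.3 using only systems with right-hand side $b$. Steps 2 and 4 remain as they are.

In Step 1, take $u^0=(1,0,\dots,0)$, and let the first component of $A^0$ be $b-\beta$. The model then has right-hand side $b$, and the first column of $JA^0(\mathbf t^0)$ is $Jb(\mathbf t^0)$. The other columns are free, and we choose them as follows.

- If $k\ge2$, extend the nonzero vector $(b(t_i^0))_i$ to a basis of $(\lambda^0)^\perp$. Use the $k-2$ new vectors, padded with zeros, and then $\rho-k+1$ distinct unit vectors of $\{0_k\}\times\mathbb R^{s-k}$.
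- If $k=1$, extend $Jb(\mathbf t^0)\ne0$ to $\rho$ independent vectors of $\{0\}\times\mathbb R^{s-1}$.

In both cases (4) holds.

In Step 3, the systems $\sigma^1,\dots,\sigma^q$ must have zero right-hand side. For such a system,
$$\Phi_{(A,\alpha,0)}(\xi^0)=\Bigl(\sum_i\lambda_i^0A(t_i^0),\ JA(\mathbf t^0)u^0,\ J\alpha(\mathbf t^0)\Bigr).$$
These vectors fill the kernel of the linear functional
$$\ell(v,\zeta,G)=v_1-\sum_{i=1}^k\lambda_i^0\zeta_i$$
on $\mathbb R^\rho\times\mathbb R^s\times\mathbb R^{s\times e'}$, where $e'=n-\rho$.

It remains to see that the range of $D\Phi_{\sigma^0}(\xi^0)$ is not contained in $\ker\ell$. For $u=u^0$ and $U=0$ we have
$$\ell\bigl(\Phi_{\sigma^0}(\xi)\bigr)=\sum_i\lambda_ib(t_i)-\sum_i(\lambda_i-\lambda_i^0)\beta(t_i).$$
At $(\mathbf t^0,\lambda^0)$ the second sum has zero derivative, and the first has nonzero derivative because $b$ is regular. Thus the range of $D\Phi_{\sigma^0}(\xi^0)$ and $\ker\ell$ together span the target, and $\sigma^1,\dots,\sigma^q$ can be chosen as required. $\square$

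**Corollary 4.2** (Closed index manifolds). *Let $T$ be a closed $d$-manifold with $d\ge1$, let $n,r\ge2$, and let $b\in\mathcal C^r(T)$ be regular. If $b$ has a zero, stability is generic among the families with right-hand side $b$ if and only if*
$$p<2+\operatorname{dist}(n,(d+1)\mathbb N).$$

*Proof.* Every finite set containing that zero contributes its weight to $W_b$, so $W_b=(d+1)\mathbb N$. $\square$

When $T$ has a boundary, fixing the right-hand side can raise the threshold without making it infinite.

**Example 4.3** (The disk). Let $T$ be the closed unit disk, and let $n,r\ge2$. Then $W_r=\{2,3,4,\dots\}$, so the threshold is $2$ when all of the data vary.

Now fix $b(t)=|t|^2-\tfrac14$. Every finite set $E$ with $0\in\operatorname{conv}b(E)$ contains an interior point, and $W_b=\{3,5,6,7,\dots\}$. By Theorem 4.1, generic two-parameter families of left-hand sides are stable for $n=2$ and $n=4$, and for no other $n\ge2$.
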